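# On the Computational Complexity of Bayesian Estimation in Regular Models without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that first-order regularity of a statistical model is enough to make its posterior computable by a Metropolis random walk. We assume that the score has light tails, is continuous in mean square, and has a non-degenerate covariance. The log-likelihood need not be concave or twice differentiable, even locally, and the posterior need not be approximately normal.

For a localized log-concave prior worth $d\,\mathrm{polylog}$ observations, and for every sample size, the posterior satisfies a weak Poincaré inequality with the constant predicted by normal theory. Up to logarithmic factors, the Gaussian walk then needs $d$ likelihood evaluations from a warm start and $d^2$ from a draw of the prior. Arbitrary log-concave priors are covered in well-identified models once $n\ge d^2\,\mathrm{polylog}$. The results hold outside a set of true parameters of negligible prior mass, and we show that this exception cannot be removed. We give applications to curved exponential families and to non-smooth median regression.

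## 1. Introduction

Markov chain Monte Carlo is most useful when the log-likelihood is neither concave nor smooth, and this is where its running time is least understood. Belloni and Chernozhukov [7] proposed that the conditions which make a model statistically well behaved should also make it computationally tractable. They proved this under conditions that give a central limit theorem (CLT) for the posterior: the log-likelihood must be within $o(1)$ of a quadratic, uniformly over the bulk of the posterior. This paper asks whether tractability comes from that approximation or from the regularity of the model itself.

To see the difference, consider the curved normal family
$$X_i\sim N\big((\theta,\ \varepsilon G(\theta)),\ I\big),\qquad \theta\in\mathbb R^d,\quad i=1,\dots,n,$$
where $G$ is a 1-Lipschitz map and $\varepsilon$ is a negative power of $\ln n$. Its Fisher information is almost constant. Now let $G$ act on each coordinate by $K^{-1}\sin K\theta_j$, with $K=\sqrt n/\varepsilon^2$. The log-likelihood then contains a term $\varepsilon^3\sum_j\xi_j\sin K\theta_j$, with the $\xi_j$ nearly standard normal. This term oscillates by order $\varepsilon^3d$, and its second derivatives, of order $n/\varepsilon$ and of both signs, overwhelm the quadratic part. A bounded-perturbation argument therefore loses a factor exponential in $\varepsilon^3 d$. For a general $G$ there is also no product structure to fall back on.

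We show that posteriors of this kind are nevertheless sampled in polynomial time, in any regular model. In particular, the running time after the burn-in period is $d\,\mathrm{polylog}$, and the total running time from the prior is $d^2\,\mathrm{polylog}$. Under the CLT, [7] obtained $d^2$ and $d^3\ln d$ from a start inside the bulk of the posterior.

To our knowledge, earlier guarantees for general classes of regular models rely on approximate log-concavity. One line of work uses a uniform approximation by a simple limit law [7, 22, 25]. Even for smooth models, normal approximation generally needs $n\gg d^2$ [18]. A second line proves that the log-likelihood is concave throughout a neighborhood of the truth [1, 10, 20]. It reaches $n\approx d$ in generalized linear models [10], but it needs uniform control of second derivatives. For smooth, well-conditioned log-concave targets, the Gaussian walk is known to have relaxation time of order $d$ [3]. Without concavity, cold starts can fail even for unimodal posteriors [5].

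Our analysis builds on Eldan's stochastic localization [11, 16], read as the addition of Gaussian observations [15]. From [16] we take the idea of controlling a covariance martingale by a Poincaré inequality. The passage from one Gaussian scale to the next follows [2, 6], where covariance bounds hold for all tilts. Huang, Mohanty, Rajaraman and Wu [17] showed that covariance bounds for typical tilts give weak Poincaré inequalities [21], and that these justify annealing; see also [13, 14]. Those papers obtain their covariance bounds from the structure of particular spin glasses. We obtain ours without a specific model, through an argument that follows the true parameter along the sequence of Bayesian updates (Lemma 2) and a mixture representation of regular models (Theorem 1).

Section 2 states the conditions. Sections 3 and 4 treat sampling and integration, and Section 5 gives applications. The remaining proofs are in the Appendix.

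**Comment 1.1 (Notation).** Throughout, $N$ is an integer bounding the size of the problem, and
$$\ell=\ln N,\qquad \tau=e^{-\ell^{5/2}},\qquad \eta=\ell^{-8},\qquad w=N^{-100}.$$
Constants $C,c>0$ depend only on the constant $\kappa$ below, and all statements are for $N\ge N_0(\kappa)$. We often use that $N^Ce^{-c\ell^3}\le\tau$ and $N^{C\ell}\tau\le e^{-3\ell^2}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $v$ for an arbitrary unit vector. A density is *$b$-log-concave* if it is $e^{-b|\theta|^2/2}$ times a log-concave function. Powers of $\ell$ are not optimized.

## 2. The Setup and the Problem

Let $\theta\sim\pi$ and, given $\theta$, let $X_1,\dots,X_n$ be i.i.d. with density $p_\theta>0$. Write $P$ and $E$ for this joint law, and $\mu_k$ for the posterior given $X_1,\dots,X_k$. Fix $\kappa\ge1$. We call the following the "regularity conditions."

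**R.1** The set $\Theta\subset\mathbb R^d$ is a convex body of diameter at most $\ell^{-20}$. The prior is $a$-log-concave on $\Theta$, where $a\ge d\ell^{20}$ and $a+n\le N$.

**R.2** The model is defined near $\Theta$, and $\theta\mapsto\ln p_\theta(x)$ is $\kappa N$-Lipschitz for every $x$. At each $\theta\in\Theta$ it is differentiable for almost every $x$, with gradient $s_\theta(x)$. Moreover, $E_{\theta'}\exp(|v's_\theta|/\kappa)\le2$ for all $\theta,\theta'\in\Theta$.

**R.3** For some $\theta_*\in\Theta$, the smallest eigenvalue $\lambda$ of the Fisher information at $\theta_*$ is at least $1/\kappa$, and
$$E_\theta\big(v'(s_\theta-s_{\theta_*})\big)^2\le\kappa\ell^{-20}\qquad\text{for all }\theta\in\Theta.$$

From now on we translate so that $\theta_*=0$.

**Comment 2.1.** The leading example of R.1 is $N(0,I/a)$ with $a\ge d\ell^{44}$, restricted to the centered ball of diameter $\ell^{-20}$. This ball carries all but $\tau$ of its mass. Such a prior locates $\theta$ only to inverse polylogarithmic accuracy, whereas the posterior has radius about $\sqrt{d/n}$ for large $n$. If the score is Hölder continuous in mean square, with any fixed exponent, then R.3 holds on a set of diameter $\ell^{-O(1)}$. No identification condition is imposed. Section 3.3 treats diffuse priors.

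**Comment 2.2.** The Lipschitz bound in R.2 may fail for $x$ outside a set $S$ with $P_\theta(S^c)\le e^{-\ell^3}$ for all $\theta$, provided $E_\theta s_\theta=0$. Indeed, then $|\nabla P_\theta(S)|=|E_\theta s_\theta1_{S^c}|\le\tau$. Hence the model conditioned on $S$ satisfies R.2 and R.3 with a larger $\kappa$. When all observations lie in $S$, the two posterior densities agree up to a factor $1\pm\tau$, so the results below carry over.

Call a family of densities $q_\theta$, with laws $Q_\theta$, *tame* if $\ln q_\theta(x)$ is $N^2$-Lipschitz on $\Theta$ for every $x$ and
$$Q_{\theta'}\big(|\ln(q_\theta/p_0)|>\ell^{-8}\big)\le\tau\qquad\text{for all }\theta,\theta'\in\Theta.\tag{2.1}$$
For a tame family and any function $0\le h\le1$, it follows that
$$Q_\theta h\le2Q_{\theta'}h+2\tau.\tag{2.2}$$
The next result takes the place of the CLT in our analysis.

**Theorem 1 (Mixture Representation).** *Under R.1–R.3 there are densities $e_\theta$ and $r_\theta$ such that, with $\tilde p_\theta=(1-\eta)e_\theta+\eta r_\theta$, the following hold on $\Theta$.*

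*(a) $\|\tilde p_\theta-p_\theta\|_{TV}\le\tau$.*

*(b) For every $x$, the function $\ln e_\theta(x)+\lambda_0|\theta|^2/2$ is concave, where $\lambda_0=(1-\ell^{-10})\lambda$.*

*(c) The families $r$ and $\tilde p$ are tame, and $r$ has Fisher information at most $CI$.*

*(d) $1/4\le r_\theta/e_\theta\le4$, and $\zeta_\theta=\nabla\ln(r_\theta/e_\theta)$ satisfies $|\zeta_\theta|\le N^2$. Under $\tilde p_\theta$ we have $E\zeta_\theta\zeta_\theta'\preceq CI$, and $|\zeta_\theta|\le C\sqrt d\,\ell^3/\eta$ with probability at least $1-\tau$.*

Thus a regular model behaves like a log-concave model in which an unknown fraction $\eta$ of the sample is contaminated.

**The Problem of the Paper.** Under R.1–R.3, we seek to bound the number of likelihood evaluations needed

- **I.** to sample from $\mu_n$ given a warm start;
- **II.** to sample from $\mu_n$ given only a draw from the prior;
- **III.** to integrate with respect to $\mu_n$.

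## 3. The Complexity of Sampling Using Random Walks

### 3.1. Set-Up and Main Result

Let $P_k$ be the lazy Gaussian walk for $\mu_k$. With probability $1/2$ it stays at $\theta$. Otherwise it proposes $\theta+\sigma_k\xi$, where $\xi\sim N(0,I)$ and
$$\sigma_k^{-2}=(a+k)\,d\,\ell^7,$$
and applies the Metropolis filter. Write $\mathcal E_k(f)=\mu_k\big(f\,(I-P_k)f\big)$ for its Dirichlet form. For the walk we also need the prior to vary little over one step.

**R.4** For independent $\theta\sim\pi$ and $\xi\sim N(0,I)$, and each $k\le n$, we have $P\big(\pi(\theta+\sigma_k\xi)<\pi(\theta)/e\big)\le e^{-3\ell^2}$.

The prior of Comment 2.1 satisfies R.4. Indeed, with probability $1-\tau$, both $\sqrt a|\theta|$ and $|\xi|$ are at most $2\sqrt d\,\ell^{3/2}$, and $|\theta'\xi|\le|\theta|\ell^{3/2}$.

**Theorem 2 (Main Result on Sampling).** *Assume R.1–R.3. For each $k\le n$ there is a function $\Delta_k\ge0$ of the data, with $E\Delta_k\le e^{-2\ell^2}$, such that simultaneously for all Lipschitz $f$,*
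$$\operatorname{Var}_{\mu_k}f\le\frac{1+C/\ell}{a+k\lambda}\,\mu_k(|\nabla f|^2)+\Delta_k\|f\|_\infty^2.\tag{3.1}$$
*If R.4 also holds, then $\Delta_k$ can be chosen so that, for all bounded $f$,*
$$\operatorname{Var}_{\mu_k}f\le T\,\mathcal E_k(f)+\Delta_k\|f\|_\infty^2,\qquad T=Cd\ell^7.\tag{3.2}$$
*Consequently every starting law $\nu\le M\mu_k$ satisfies*
$$\chi^2(\nu P_k^s\,|\,\mu_k)\le Me^{-s/T}+M^2\Delta_k.\tag{3.3}$$

Up to the factor $1+C/\ell$, the constant in (3.1) is that of the Gaussian location model with the same information. The expected error is smaller than every power of $1/N$.

For the burn-in we add the data in batches, as in Chopin [12]. Start from a draw of $\pi=\mu_0$. Having reached $k$, put
$$k'=\min\big\{n,\ k+\lceil(a+k)/(d\ell^{10})\rceil\big\}$$
and run $P_{k'}$ for $\lceil T\ell^3\rceil$ steps. Stop after the stage with $k'=n$.

**Theorem 3 (Overall Complexity).** *Under R.1–R.4 this algorithm uses at most $Cd^2\ell^{21}$ likelihood evaluations. The law $\hat\mu$ of its output, given the data, satisfies $E\|\hat\mu-\mu_n\|_{TV}\le e^{-\ell^2/3}$.*

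### 3.2. Proof of the Main Result

#### 3.2.1. Outline of the Proof

We give the statistician artificial Gaussian observations of $\theta$, whose total precision doubles at each of $O(\ell)$ levels. At the top level the data are negligible. We then remove the levels one at a time, for all sample sizes at once.

A covariance bound at level $j+1$ says that a certain density at level $j$ is log-concave at most points. This alone does not exclude several separated modes. Lemma 2 excludes them: the prior has a single mode, and no single observation is likely to split it. The result is a Poincaré inequality at level $j$, with a slightly worse constant. That inequality, together with Theorem 1, restores the original covariance bound at level $j$.

We use four standard facts.

**(F1)** [8] A $b$-log-concave law $\mu$ satisfies $\operatorname{Var}_\mu f\le\mu(|\nabla f|^2)/b$.

**(F2)** (Cramér–Rao.) If $\ln q_\theta$ is uniformly Lipschitz in $\theta$, with Fisher information $I(\theta)$, and $h$ is bounded, then $|\nabla Q_\theta h|^2\le\|I(\theta)\|\,Q_\theta h^2$ for almost every $\theta$.

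**(F3)** [4, Theorem 4.7.2 and Section 4.8] Let $\nu=e^{-U}$, with $U$ smooth and $\|\nabla^2U\|\le\beta$. Let $S_t$ be the semigroup of $dZ=-\nabla U(Z)\,dt+\sqrt2\,dB$. Then $\|\nabla S_tf\|_\infty\le e^{\beta t}\|\nabla f\|_\infty$, and $\|\nabla S_tf\|_\infty\le C\sqrt\beta\,\|f\|_\infty$ for $t\ge1/\beta$. With $f_t=S_tf$,
$$\tfrac{d}{dt}\operatorname{Var}_\nu f_t=-2\nu(|\nabla f_t|^2),\qquad \tfrac d{dt}\nu(|\nabla f_t|^2)\le-2\nu(\nabla f_t'\,\nabla^2U\,\nabla f_t).$$

**(F4)** [23, 24] Let $M_k$ be a symmetric $d\times d$ martingale with $M_0=0$, increments of norm at most $R$, and predictable quadratic variation at most $VI$. Then
$$P\big(\max_k\lambda_{\max}(M_k)\ge x\big)\le d\exp\big(-x^2/(2V+2Rx/3)\big).$$
If $A$ is a sum of independent positive semidefinite matrices of norm at most $R$, then $P(\|A\|\ge x)\le de^{-x/R}$ for $x\ge e^2\|EA\|$.

#### 3.2.2. An Iso-perimetric Inequality

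In this subsection and the next, the data are $n\le N$ observations from an arbitrary tame family $q$. The prior is any $b$-log-concave law on $\Theta$ with $1\le b\le N^{11}$.

Put $b_j=2^jb$, and let $J\le15\ell$ be the least $j\ge0$ with $b_j\ge N^{10}$. For $1\le j\le J$ let $Y_j=\sqrt{b_{j-1}}\,\theta+\xi_j$, with independent standard normal vectors $\xi_j$. Let $\mathcal F_{k,j}$ be generated by $X_1,\dots,X_k,Y_1,\dots,Y_j$. Write $\mu_{k,j}$, $\operatorname{Var}_{k,j}$ and $\Sigma_{k,j}$ for the corresponding posterior, its variance functional and its covariance matrix. Note that $\mu_{0,j}$ is $b_j$-log-concave.

Fix $\rho\in\{0,\lambda_0\}$ and $\gamma\in\{\ell^{-2},2\ell^{-2}\}$, and define
$$\Lambda_{k,j}=b_j+\rho k,\qquad \delta_j=\max_{k\le n,\ j\le i\le J}P\Big(\|\Sigma_{k,i}\|>\frac{1+\gamma}{\Lambda_{k,i}}\Big).$$

**Lemma 1.** *For all data, $\operatorname{Var}_{k,J}f\le(1+\gamma)\Lambda_{k,J}^{-1}\,\mu_{k,J}(|\nabla f|^2)$. In particular, $\delta_J=0$.*

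*Proof.* This is the usual Lipschitz perturbation argument; see [9]. We have $\mu_{k,J}\propto e^h\mu_{0,J}$ with $|\nabla h|\le N^3$. Choose the constant $c_f$ so that $g=(f-c_f)e^{h/2}$ has mean zero under $\mu_{0,J}$. In $L^2(\mu_{0,J})$, (F1) gives
$$\sqrt{b_J}\,\|g\|_2\le\|\nabla g\|_2\le\|e^{h/2}\nabla f\|_2+\tfrac12N^3\|g\|_2.$$
Hence the Poincaré constant is at most $(\sqrt{b_J}-N^3/2)^{-2}$. This suffices because $b_J\ge N^{10}$. ∎

**Lemma 2.** *For $j<J$ and $k\le n$ there is an $\mathcal F_{k,j}$-measurable $\Delta\ge0$, with $E\Delta\le N^C(\delta_{j+1}+\tau)$, such that for all $|f|\le1$,*
$$\operatorname{Var}_{k,j}f\le\frac{\Lambda_{k,j+1}}{(1-\gamma)\Lambda_{k,j}}\,E[\operatorname{Var}_{k,j+1}f\mid\mathcal F_{k,j}]+\Delta.$$

*Proof.* *Step 1. Curvature at typical points.* Write $\beta=b_j\in[1,N^{10}]$, $Y=Y_{j+1}$ and $\mathcal F_k=\mathcal F_{k,j}$. Let $\nu_k=e^{-U_k}$ be the law of $Y$ given $\mathcal F_k$. Let $m_k(y)$ and $\Sigma_k(y)$ be the mean and covariance of $\theta$ given $\mathcal F_k$ and $Y=y$. Differentiation gives
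$$\nabla U_k(y)=y-\sqrt\beta\,m_k(y),\qquad\nabla^2U_k(y)=I-\beta\Sigma_k(y).$$
Since $\Theta$ contains $0$ and has diameter at most one, we have $|\nabla U_k(y)|\le|y|+N^5$ and $\|\nabla^2U_k\|\le\beta$. For the same reason $\nabla^2U_k$ is $N^{15}$-Lipschitz.

Let $B_k=\{y:\|\Sigma_k(y)\|>(1+\gamma)/\Lambda_{k,j+1}\}$, so that $E\nu_k(B_k)\le\delta_{j+1}$. Outside $B_k$ we have $\nabla^2U_k\succeq\alpha_kI$, where
$$\alpha_k=1-\frac{(1+\gamma)\beta}{\Lambda_{k,j+1}}\ \ge\ \max\Big\{\frac13,\ \frac{(1-\gamma)\Lambda_{k,j}}{\Lambda_{k,j+1}}\Big\}.$$
Put $\epsilon=N^{-16}$. Then $\nabla^2U_k\succeq I/4$ within distance $3\epsilon$ of $B_k^c$.

*Step 2. Nearby starting points are forgotten.* Let $K_k$ be the transition kernel, at time $N+1$, of the diffusion in (F3) with potential $U_k$. Define
$$\omega_k(y)=\sup_{|y'-y|\le\epsilon}\|K_k(y,\cdot)-K_k(y',\cdot)\|_{TV}.$$
Divide $[0,N+1]$ by a grid of mesh $N^{-50}$. Call a path *slow* if, on each grid interval, it stays within $\epsilon$ of its value at the left endpoint.

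A stationary path is slow with probability at least $1-\tau$. Indeed, at each grid time $|Z|\le N^6$ except with probability $e^{-N}$. The drift is then at most $3N^6$ until the path has moved by $\epsilon$. The Brownian part moves by $\epsilon/2$ in time $N^{-50}$ with probability at most $e^{-N}$.

Suppose that the path from $y$ is slow and avoids $B_k$ at all grid times. Then it stays within $\epsilon$ of $B_k^c$. Drive a second path from $y'$ by the same Brownian motion. While the two paths are within $2\epsilon$ of each other, $\nabla^2U_k\succeq I/4$ on the segment between them. Hence their distance at time $t$ is at most $\epsilon e^{-t/4}$. By (F3), the last unit of time turns the distance at time $N$ into a total variation distance of at most $C\sqrt\beta e^{-N/4}\le\tau$. A union bound over the grid now gives
$$E\,\omega_k(Y)=E\,\nu_k(\omega_k)\le N^{52}\delta_{j+1}+2\tau.\tag{3.4}$$

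*Step 3. The starting point is forgotten altogether.* Fix $1\le i\le n$. Let $Z$ be the diffusion with potential $U_{i-1}$, started at the true $Y$ and driven by an independent Brownian motion. Given $\mathcal F_{i-1}$, it is stationary. On a slow path, the triangle inequality along the grid gives
$$\|K_i(Z_{N+1},\cdot)-K_i(Y,\cdot)\|_{TV}\le\sum_{u\in\text{grid}}\omega_i(Z_u).$$

The function $\omega_i$ depends on $X_i$. Let $\bar\omega_i$ be its average over $X_i\sim Q_0$, which is $\mathcal F_{i-1}$-measurable. Given $\theta$, $\mathcal F_{i-1}$ and the whole path $Z$, the observation $X_i$ has law $Q_\theta$. Applying (2.2), then stationarity, then (2.2) again,
$$E\omega_i(Z_u)\le2E\bar\omega_i(Z_u)+2\tau=2E\bar\omega_i(Y)+2\tau\le4E\omega_i(Y)+6\tau.$$
Together with (3.4) and convexity of total variation, this gives
$$E\|(K_{i-1}K_i)(Y,\cdot)-K_i(Y,\cdot)\|_{TV}\le N^C(\delta_{j+1}+\tau).\tag{3.5}$$

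For $k=0$, (F1) gives $\nabla^2U_0\succeq I/2$ everywhere. The same coupling then shows that $E\|K_0(Y,\cdot)-\nu_0\|_{TV}\le\tau$. Markov kernels do not increase total variation, so (3.5) telescopes:
$$E\|K_k(Y,\cdot)-\nu_0K_1\cdots K_k\|_{TV}\le N^C(\delta_{j+1}+\tau).$$
The measure $\nu_0K_1\cdots K_k$ is $\mathcal F_k$-measurable, and $E[K_k(Y,\cdot)\mid\mathcal F_k]=\nu_k$. By Jensen's inequality we may replace the former measure by $\nu_k$ at the cost of a factor two. Thus
$$g_k:=\int\|K_k(y,\cdot)-\nu_k\|_{TV}\,\nu_k(dy)\quad\text{satisfies}\quad Eg_k\le N^C(\delta_{j+1}+\tau).$$

*Step 4. The variance inequality.* Let $F(y)$ and $V(y)$ be the mean and variance of $f(\theta)$ given $\mathcal F_k$ and $Y=y$. The gradient of $F$ is $\sqrt\beta$ times the conditional covariance of $f$ and $\theta$. Hence $|\nabla F|^2\le\beta\|\Sigma_k(y)\|V(y)\le\beta$.

Put $D(t)=\nu_k(|\nabla S_tF|^2)$. By (F3), $|\nabla S_tF|^2\le C\beta$ for all $t$. Therefore
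$$D(0)\le(1-\alpha_k)\nu_k(V)+\beta\nu_k(B_k),\qquad D'\le-2\alpha_kD+C\beta^2\nu_k(B_k).$$
Also $\operatorname{Var}_{\nu_k}(S_{N+1}F)\le4g_k$. It follows that
$$\operatorname{Var}_{\nu_k}F\le2\int_0^{N+1}D(t)\,dt+4g_k\le\frac{1-\alpha_k}{\alpha_k}\,\nu_k(V)+N^C\nu_k(B_k)+4g_k.$$
Since $\operatorname{Var}_{k,j}f=\nu_k(V)+\operatorname{Var}_{\nu_k}F$, the lemma follows. ∎

We iterate Lemma 2, using $(1-\gamma)^{-J}\le1+C/\ell$ and $\Lambda_{k,i}/\Lambda_{k,j}\le2N^{10}$, and finish with Lemma 1. This gives the following.

**Corollary 1 (Iso-perimetric Inequality).** *For $j<J$ and $k\le n$ there is an $\mathcal F_{k,j}$-measurable $\Delta_{k,j}$, with $E\Delta_{k,j}\le N^C(\delta_{j+1}+\tau)$, such that for $j\le i\le J$,*
$$\operatorname{Var}_{k,j}f\le(1+C/\ell)\frac{\Lambda_{k,i}}{\Lambda_{k,j}}\,E[\operatorname{Var}_{k,i}f\mid\mathcal F_{k,j}]+\Delta_{k,j}\|f\|_\infty^2,\tag{3.6}$$
$$\operatorname{Var}_{k,j}f\le\frac2{\Lambda_{k,j}}\,\mu_{k,j}(|\nabla f|^2)+\Delta_{k,j}\|f\|^2_\infty.\tag{3.7}$$

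#### 3.2.3. Observations That Carry Little Information

**Lemma 3.** *Suppose also that $q$ has Fisher information at most $CI$ and that $n\le C\eta b$. Then*
$$P\big(\|\Sigma_{n,0}\|>(1+\ell^{-2})/b\big)\le N^{C\ell}\tau.$$

*Proof.* Take $\rho=0$ and $\gamma=\ell^{-2}$. Since $\delta_J=0$ and $J\le15\ell$, it suffices to prove that $\delta_j\le N^C(\delta_{j+1}+\tau)$ for $j<J$. Call an event *rare* if its probability has a bound of this form. Fix $j$, drop it from the notation, and write $\beta=b_j$.

At step $k$ put $z=\theta-\mu_{k-1}(\theta)$ and $D_k=\mu_k(zz')-\Sigma_{k-1}$. Then
$$\Sigma_0\preceq I/\beta,\qquad\Sigma_k\preceq\Sigma_{k-1}+D_k,\qquad E[D_k\mid\mathcal F_{k-1}]=0,\qquad\|D_k\|\le1.$$

*Size of the increments.* The event $\Delta_{k-1}>w$ is rare. Outside it, (3.7) gives $\|\Sigma_{k-1}\|\le3/\beta$.

Let $\Theta_k=\{\theta:|\ln(q_\theta/p_0)(X_k)|>\ell^{-8}\}$. By (2.1), both $\mu_{k-1}(\Theta_k)$ and $\mu_k(\Theta_k)$ have mean at most $\tau$. When both are at most $w$, we have $|d\mu_k/d\mu_{k-1}-1|\le3\ell^{-8}$ off $\Theta_k$. In that case $\|D_k\|\le3\ell^{-8}\|\Sigma_{k-1}\|+2w$. Hence, with $R=10\ell^{-8}/\beta$, the events
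$$A_k=\{\|D_k\|\le R\},\qquad G_{k-1}=\{\Delta_{k-1}\le w,\ P(A_k^c\mid\mathcal F_{k-1})\le w\}$$
have rare complements.

*Variance of the increments.* Condition on $\mathcal F_{k-1}$, assume $G_{k-1}$, and write $\mu=\mu_{k-1}$. Regard $u=1_{A_k}D_kv$ as a function of $X_k$. Put $S=E|u|^2$ and $H(\theta)=Q_\theta u-Eu$. Then
$$S=E[u'D_kv]=\mu\big((v'z)\,z'H\big),\qquad\text{so}\qquad S^2\le\frac3\beta\operatorname{Var}_\mu(z'H).$$
Applying (3.7) and (F2) to each coordinate of $H$ gives $\mu(|H|^2)\le CS/\beta+dw$. By (F2) again,
$$|\nabla(z'H)|^2\le2|H|^2+C\,Q_\theta(z'u)^2.$$
Since $u$ vanishes off $A_k$,
$$\mu\big(Q_\theta(z'u)^2\big)=E[u'(\Sigma_{k-1}+D_k)u]\le4S/\beta.$$
A second use of (3.7) now gives $S^2\le CS/\beta^3+Cdw$. As $\beta\le N^{10}$, we conclude that $S\le C/\beta^3$.

*Conclusion.* Consider the martingale with increments
$$1_{G_{k-1}}\big(1_{A_k}D_k-E[1_{A_k}D_k\mid\mathcal F_{k-1}]\big).$$
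These have norm at most $2R$, and the predictable quadratic variation is at most $Cn\beta^{-3}I\preceq C\ell^{-8}\beta^{-2}I$. By (F4), the largest eigenvalue of the martingale ever exceeds $\gamma/(2\beta)$ with probability at most $de^{-c\ell^4}\le\tau$.

When all $A_k$ and $G_{k-1}$ occur, this martingale differs from the partial sums of the $D_k$ by at most $nw\le\gamma/(2\beta)$. Thus $\max_k\|\Sigma_k\|\le(1+\gamma)/\beta$ outside a rare event. ∎

#### 3.2.4. Proof of Inequality (3.1)

Apply Section 3.2.2 to $q=\tilde p$, with $b=a$, $\rho=\lambda_0$ and $\gamma=2\ell^{-2}$. Let $\tau'=N^{C\ell}\tau$ be the bound in Lemma 3. We claim that
$$\delta_j\le N^C(\delta_{j+1}+\tau')\qquad(j<J).\tag{3.8}$$
Now call an event rare if its probability has a bound of this form.

Fix $k$ and $j$, and drop them from the notation. Introduce i.i.d. Bernoulli$(\eta)$ labels $W=(W_1,\dots,W_k)$, independent of $\theta$. Let $X_i\sim r_\theta$ if $W_i=1$ and $X_i\sim e_\theta$ otherwise. With $\Sigma^W=\operatorname{Cov}(\theta\mid\mathcal F,W)$,
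$$\Sigma=E[\Sigma^W\mid\mathcal F]+\operatorname{Cov}\big(E[\theta\mid\mathcal F,W]\ \big|\ \mathcal F\big).\tag{3.9}$$

*Step 1. The labels are known.* With probability at least $1-\tau$, the count $m=\sum_iW_i$ satisfies $m\le2\eta k+\ell^3\le C\eta\Lambda$. Condition on $W$, on $Y_1,\dots,Y_j$, and on the observations with label zero. By Theorem 1(b), $\theta$ is then $b'$-log-concave, where
$$b'=b_j+\lambda_0(k-m)\ge(1-C\eta)\Lambda.$$
The remaining $m\le C\eta b'$ observations are i.i.d. from $r_\theta$, so Lemma 3 applies to them. Using Markov's inequality and $\|\Sigma^W\|\le1$, we find that outside a rare event
$$\|E[\Sigma^W\mid\mathcal F]\|\le\frac{1+\ell^{-2}}{(1-C\eta)\Lambda}+w\le\frac{1+1.5\,\ell^{-2}}\Lambda.$$

*Step 2. The labels say little.* Given $\mathcal F$ and $\theta$, the labels are independent. Each equals one with probability at most $5\eta$, and its log-odds has gradient $\zeta_\theta(X_i)$. Their Fisher information therefore satisfies
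$$I^W(\theta)\preceq5\eta\sum_{i\le k}\zeta_\theta(X_i)\zeta_\theta(X_i)'\preceq N^5I.$$
Given $\theta$, truncate the summands using Theorem 1(d) and apply (F4). Except with probability $N^C\tau$,
$$\|I^W(\theta)\|\le C\eta k+Cd\ell^9/\eta\le C\ell^{-3}\Lambda,$$
where we used $a\ge d\ell^{20}$. Hence, outside a rare event, this bound fails on a set of $\mu$-mass at most $w$. Outside a rare event we also have $\Delta\le w$, and thus $\|\Sigma\|\le3/\Lambda$ by (3.7).

Put $z=\theta-\mu(\theta)$ and $h(W)=E[v'z\mid\mathcal F,W]$. Let $S=E[h^2\mid\mathcal F]$ and $H(\theta)=E[h\mid\mathcal F,\theta]$. Then $S=\mu((v'z)H)$. By (3.7) and (F2),
$$S^2\le\frac3\Lambda\operatorname{Var}_\mu H\le\frac3\Lambda\Big(\frac2\Lambda\big(C\ell^{-3}\Lambda S+N^5w\big)+w\Big).$$
Thus $S\le C\ell^{-3}/\Lambda$, which bounds the norm of the second term in (3.9). Together with Step 1 this proves (3.8). Hence $\delta_0\le N^{C\ell}\tau$.

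*Step 3. Return to the original model.* For a law $\mu$ and $|f|\le1$, define
$$\Phi_t(\mu,f)=\inf_{|g|\le1}E\big(f(\theta)-g(\theta+t^{-1/2}\xi)\big)^2,\qquad\theta\sim\mu,\quad\xi\sim N(0,I).$$
This is the mean conditional variance of $f$ given a Gaussian observation of precision $t$. It is non-increasing in $t$. When $\mu$ is changed, both $\Phi_t(\mu,f)$ and $\operatorname{Var}_\mu f$ change by at most four times the total variation distance.

The observations $Y_1,\dots,Y_i$ are equivalent to one observation of precision $t_i=b_i-a$. By Theorem 1(a), the joint laws under $p$ and $\tilde p$ are within $N\tau$ in total variation. So the two posteriors are within $2N\tau$ in expectation. We cap $\Delta_{k,0}$ at one and transfer (3.6) to the original model. For $1\le i\le J$ and $|f|\le1$ this gives
$$\operatorname{Var}_{\mu_k}f\le(1+C/\ell)\Big(1+\frac{t_i}{a+k\lambda}\Big)\Phi_{t_i}(\mu_k,f)+\Delta_k,\qquad E\Delta_k\le e^{-3\ell^2}.\tag{3.10}$$
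The proof of Lemma 1 applies to $p$ as well. It gives $\Phi_{t_J}(\mu_k,f)\le(1+\gamma)\mu_k(|\nabla f|^2)/\Lambda_{k,J}$, and (3.1) follows. ∎

#### 3.2.5. The Case of the Gaussian Random Walk

**Lemma 4.** *If $\theta,\theta'\in\Theta$ and $m|\theta-\theta'|^2\le\ell^{-3}$, then*
$$P_\theta\Big(\Big|\sum_{i\le m}\ln(p_{\theta'}/p_\theta)(X_i)\Big|>1\Big)\le\tau.$$

*Proof.* Put $h=\theta'-\theta$. Each summand has the form $V=\int_0^1h's_{\theta+uh}\,du$. By Jensen's inequality and R.2, $E_\theta\exp(|V|/(\kappa|h|))\le2$. Since $E_\theta e^V=1$, we have $|E_\theta V|=E_\theta(e^V-1-V)\le C|h|^2$. Bernstein's inequality, with $|h|\le\ell^{-20}$, bounds the probability by $2e^{-c\ell^3}$. ∎

*Proof of (3.2) and (3.3).* Write $\mu$ for the density of $\mu_k$, and let $|f|\le1$. Put $t=2/\sigma_k^2$. The least $t_i\ge t$ is at most $3t$, so (3.10) gives
$$\operatorname{Var}_\mu f\le Cd\ell^7\,\Phi_t(\mu,f)+\Delta_k.$$
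The quantity $\Phi_t$ is the Dirichlet form of the proximal sampler [19]. We compare it with $\mathcal E_k$.

Let $\varphi$ be the $N(0,I/t)$ density and $\bar\mu=\mu*\varphi$. Then $\Phi_t=\frac12E(f(\theta)-f(\theta'))^2$, where $(\theta,Y,\theta')$ has density
$$\mu(\theta)\mu(\theta')\varphi(y-\theta)\varphi(y-\theta')/\bar\mu(y).$$
Where both $\mu(\theta)$ and $\mu(\theta')$ are at most $2e^2\bar\mu(y)$, this density is at most
$$2e^2\min\{\mu(\theta),\mu(\theta')\}\,\varphi(y-\theta)\varphi(y-\theta').$$
Since $\varphi*\varphi$ is the proposal density of the walk, integration over $y$ gives
$$\Phi_t(\mu,f)\le C\mathcal E_k(f)+4p^*,\qquad p^*=P\big(\mu(\theta)>2e^2\bar\mu(Y)\mid\text{data}\big).$$

Let $\theta''=Y+t^{-1/2}\xi'$, with $\xi'$ an independent standard normal vector. By Markov's inequality, $\mu(\theta'')\le2\bar\mu(Y)$ with conditional probability at least $1/2$. Moreover, $\theta''-\theta$ is $N(0,\sigma_k^2I)$ and is independent of $\theta$ and the data. After averaging over the data, $\theta$ may be taken to be the true parameter. Therefore
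$$Ep^*\le2P\big(\mu_k(\theta+\sigma_k\xi)<e^{-2}\mu_k(\theta)\big)\le Ce^{-3\ell^2}.$$
The last step uses R.4, Lemma 4, and the fact that $k|\sigma_k\xi|^2\le4\ell^{-4}$ with probability $1-\tau$. This proves (3.2), with an error of mean at most $N^Ce^{-3\ell^2}$.

The lazy kernel is positive semidefinite, so $\operatorname{Var}(P_kf)\le\operatorname{Var}f-\mathcal E_k(f)$. It also contracts the supremum norm. Iterating (3.2) yields
$$\operatorname{Var}_{\mu_k}(P_k^sf)\le e^{-s/T}\operatorname{Var}_{\mu_k}f+\Delta_k\|f\|_\infty^2.\tag{3.11}$$
Taking $f=d\nu/d\mu_k$ gives (3.3). ∎

**Comment 3.1 (Discontinuities).** Let $L$ be the likelihood of $X_1,\dots,X_k$, and let $L^\dagger$ be that of a second model with the same prior. Suppose that $|\ln(L^\dagger/L)(\theta)|\le1$ with probability $1-\tau$ under both joint laws. Then (3.2) and (3.3) hold for the second model too, with a larger $C$.

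To see this, condition both posteriors on the set where the bound holds. This changes variances and Dirichlet forms by $C\tau$ in expectation, uniformly over $|f|\le1$. The conditioned densities agree up to a factor $e^{2}$, and hence so do their variances and Dirichlet forms. Finally, $E^\dagger h\le e\,Eh+\tau$ for $0\le h\le1$. Thus jumps need to be small only at typical points.

### 3.3. Diffuse Priors and Exceptional Parameters

The localization in R.1 can be exchanged for an identification condition.

**Theorem 4 (Diffuse Priors).** *Let $\pi$ be any log-concave density on a closed convex set $\Theta$. Suppose that R.2 and R.3 hold, with the same $\kappa$, on every convex body in $\Theta$ of diameter at most $\ell^{-20}$. Put $a=d\ell^{44}$, and let $a\le n\le N/2$. Suppose that some estimator satisfies*
$$P(|\hat\theta-\theta|>d^{-1/2}\ell^{-23})\le\delta.$$
*Then (3.1) holds for $\mu_n$ with constant $C/n$ and $E\Delta_n\le C\delta+e^{-2\ell^2}$. If R.4 holds for $k=n$, then so do (3.2) and (3.3), with the same error bound.*

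The estimator need not be computable. If it converges at the usual rate $\sqrt{d/n}$, the requirement is $n\gg d^2\ell^{46}$, however small the Hölder exponent of the score. (For a small exponent the power of $\ell$ must be increased, to make the neighborhoods small enough for R.3.)

By Markov's inequality, Theorem 2 has a frequentist reading. For all $\theta$ outside a set of prior mass $e^{-\ell^2/2}$, we have $\Delta_n\le e^{-\ell^2}$ with $P_\theta$-probability at least $1-e^{-\ell^2/2}$. The exceptional set cannot be dropped.

**Proposition 1.** *For large $d$ and $N=d^2$, there is a model satisfying R.1–R.4, in the sense of Comment 2.2, with the following property. With $P_0$-probability at least $1/2$, some $|f|\le1$ satisfies*
$$\operatorname{Var}_{\mu_n}f\ge c,\qquad\mu_n(|\nabla f|^2)+\mathcal E_n(f)\le\exp(-\sqrt d/\ell^{14}).$$

So Theorem 2 cannot follow from any bound on the log-likelihood that holds with high probability uniformly in the true parameter.

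## 4. The Complexity of Monte Carlo Integration

After the burn-in of Theorem 3, run $P_n$ for $S$ further steps. Let $\hat g$ be the average of a function $g$ along this run.

**Theorem 5 (Complexity of Integration).** *Under R.1–R.4 there is a function $\Delta$ of the data, with $E\Delta\le Ce^{-\ell^2/3}$, such that for all $|g|\le1$,*
$$E\big[(\hat g-\mu_n(g))^2\mid\text{data}\big]\le\frac{Cd\ell^7}S\operatorname{Var}_{\mu_n}g+\Delta.$$

*Proof.* The stationary autocovariances $\gamma_s$ of the lazy chain are non-negative and non-increasing. By (3.11),
$$\gamma_{2s}=\operatorname{Var}(P_n^sg)\le e^{-s/T}\operatorname{Var}g+\Delta_n.$$
The stationary mean square error is therefore at most
$$\frac2S\sum_{s<S}\gamma_s\le\frac{4(T+1)}S\operatorname{Var}g+2\Delta_n.$$
Starting from $\hat\mu$ adds at most $4\|\hat\mu-\mu_n\|_{TV}$. ∎

For $g=v'\theta$, (3.1) gives $\operatorname{Var}g\le C/(a+n)+\Delta_n$. Hence $S\gg d\ell^7$ steps make the simulation error of the posterior mean small relative to $(a+n)^{-1/2}$, in each direction.

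## 5. Applications

In this section the prior satisfies R.1 and R.4, and we verify R.2 and R.3. All bounds on tails and eigenvalues are understood to be uniform in $d$ and $n$.

### 5.1. Curved Exponential Families

Let $X\in\mathbb R^D$, with $D\le N$, have density $\exp\big(x'F(\theta)-\Psi(F(\theta))\big)$, where $F$ is continuously differentiable. We impose two conditions.

**E.1** For natural parameters in the convex hull of $F(\Theta)$, the variable $v'(X-EX)$ is sub-exponential and has variance bounded away from zero.

**E.2** The singular values of $\nabla F(0)$ are bounded above and away from zero, and $\|\nabla F(\theta)-\nabla F(0)\|\le\ell^{-10}$ on $\Theta$.

**Corollary 2.** *Under E.1 and E.2, Theorems 2, 3 and 5 apply.*

*Proof.* With $m_\theta=E_\theta X$, we have $s_\theta=\nabla F(\theta)'(x-m_\theta)$ and $|m_\theta-m_{\theta'}|\le C|\theta-\theta'|$. This gives the tail bound in R.2 and the lower bound on $\lambda$. The Lipschitz bound holds on $S=\{|x-m_0|\le\sqrt D\,\ell^4\}$, so Comment 2.2 applies. Finally,
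$$s_\theta-s_0=(\nabla F(\theta)-\nabla F(0))'(x-m_\theta)+\nabla F(0)'(m_0-m_\theta),$$
which gives R.3. ∎

**Comment 5.1.** In [7], these families require $d^3/n\to0$ and a relative linearization error $o(1/d)$ on a ball of radius $C\sqrt{d/n}$. Here $n$ is unrestricted and the error may be $\ell^{-10}$, although it is imposed on the derivative and on a larger ball.

Provided E.1 still holds, Comment 3.1 and Bernstein's inequality also allow us to add to $F$ any measurable map of norm at most $\ell^{-2}(a+n)^{-1/2}$ without losing (3.3). The corresponding bound on jumps in [7] is $o((dn)^{-1/2})$.

### 5.2. Non-smooth Median Regression

Let $X=(y,z)$ with $y=g_\theta(z)+u$, where $u$ is standard Laplace and independent of $z$. The log-likelihood is $-|y-g_\theta(z)|$, up to terms free of $\theta$. It is generally non-concave, and its score is discontinuous.

**M.1** The map $\theta\mapsto g_\theta(z)$ is $N$-Lipschitz, and at each $\theta$ it is differentiable for almost every $z$. The variable $v'\nabla g_\theta(z)$ is sub-exponential.

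**M.2** $E(v'\nabla g_0)^2$ is bounded away from zero, and $E\big(v'(\nabla g_\theta-\nabla g_0)\big)^2\le\ell^{-20}$ on $\Theta$.

**Corollary 3.** *Under M.1 and M.2, Theorems 2, 3 and 5 apply.*

*Proof.* The score is $\operatorname{sign}(y-g_\theta)\nabla g_\theta$, which gives R.2 and the bound on $\lambda$. Under $P_\theta$ and given $z$, the signs at $\theta$ and $0$ differ with probability at most $|g_\theta-g_0|/2$. By the Cauchy–Schwarz inequality, $E[(v'\nabla g_0)^2|g_\theta-g_0|]\le C|\theta|$. Together with M.2 this gives R.3. ∎

Since M.2 is only a mean-square condition, $g_\theta$ may itself have kinks, as in piecewise linear regression.

## 6. Conclusion

In a regular model with a localized prior, the posterior can be sampled and integrated in polynomial time at every sample size. What makes this possible is mean-square continuity of the score together with the coherence of Bayesian updating. Neither a normal approximation nor local concavity is needed.

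Two cases are not settled here. For diffuse priors we need $n\ge d^2\,\mathrm{polylog}$, and we do not know whether nearly linear $n$ suffices. The proof also uses that the data come from the model, so it does not cover the quasi-posteriors of [7]. Proposition 1 indicates that an extension to them will need further structure.

## Appendix A. Proofs of Other Results

**Proof of Theorem 1.** Let $\psi(\theta)=\ln E_0e^{\theta's_0}$ and $e_\theta=p_0\exp(\theta's_0-\psi(\theta))$. Since $E_0s_0=0$, R.2 gives $0\le\psi(\theta)\le C|\theta|^2$ for small $\theta$. By the Cauchy–Schwarz inequality,
$$\int e^{|v's_\theta|/(2\kappa)}\,e_{\theta'}\le2\qquad(\theta,\theta'\in\Theta).\tag{A.1}$$
Hence the second and third directional derivatives of $\psi$ are bounded on $\Theta$. This gives $|\nabla\psi(\theta)|\le C|\theta|$ and $\nabla^2\psi(\theta)\succeq(\lambda-C|\theta|)I$, which proves (b).

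Let $G_\theta$ be the set of $x$ where both $|\ln(p_\theta/p_0)|$ and $|\ln(e_\theta/p_0)|$ are at most $\ell^{-17}$. We have $\ln(p_\theta/p_0)=\int_0^1\theta's_{u\theta}\,du$ and $|\theta|\le\ell^{-20}$. By Jensen's inequality, R.2 and (A.1), the set $G_\theta^c$ has probability at most $Ce^{-c\ell^3}$ under every $p_{\theta'}$ and every $e_{\theta'}$.

Choose a smooth $\chi:\mathbb R\to[1/2,2]$ such that $\chi(z)=1+(e^z-1)/\eta$ for $|z|\le\eta/4$, and $|\chi'(z)|\le(C/\eta)1_{\{|z|\le\eta\}}$. Put
$$z_\theta=\ln(p_\theta/e_\theta),\qquad c_\theta=\int e_\theta\,\chi(z_\theta),\qquad r_\theta=e_\theta\,\chi(z_\theta)/c_\theta.$$
Then $1/4\le r_\theta/e_\theta\le4$. On $G_\theta$ we have $(1-\eta)e_\theta+\eta e_\theta\chi(z_\theta)=p_\theta$. Hence $|c_\theta-1|\le Ce^{-c\ell^3}/\eta$, and (a) follows.

On $G_\theta$ we also have $|\ln(r_\theta/p_0)|\le C\ell^{-9}$. The logarithms of $e_\theta$, $r_\theta$ and $\tilde p_\theta$ are $(CN/\eta)$-Lipschitz. So $r$ and $\tilde p$ are tame, and $|\zeta_\theta|\le N^2$.

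Finally, $\zeta_\theta=\zeta^0_\theta-\nabla\ln c_\theta$, where
$$\zeta_\theta^0=(\chi'/\chi)(z_\theta)\,(s_\theta-s_0+\nabla\psi(\theta)),\qquad\nabla\ln c_\theta=\int\big(\zeta^0_\theta+s_0-\nabla\psi(\theta)\big)\,r_\theta.$$
Where $\zeta^0_\theta\ne0$ we have $e_\theta\le2p_\theta$. Thus R.3 gives
$$\int(v'\zeta_\theta^0)^2e_\theta\le C\eta^{-2}\ell^{-20}\le1,$$
and hence $|\nabla\ln c_\theta|\le C$. This proves the second-moment bound in (d). It also bounds the Fisher information of $r$, whose score is $s_0-\nabla\psi+\zeta_\theta$. The tail bound in (d) follows by applying (A.1) to each coordinate of $s_\theta$ and $s_0$. ∎

**Proof of Theorem 3.** Every stage except possibly the last multiplies $a+k$ by at least $1+1/(d\ell^{10})$. So there are at most $Cd\ell^{11}$ stages, which gives the count of evaluations.

Consider a stage $k\to k'$. Let $g$ be 1-Lipschitz with median zero under $\mu_k$. Put $p(u)=\mu_k(g>u)$ and $h^2=8/(a+k\lambda)$. For $u\ge0$, applying (3.1) to $\min\{(g-u)_+/h,1\}$ gives
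$$p(u+h)\le p(u)/2+2\Delta_k.$$
Hence $p(\ell^3h)\le\tau+4\Delta_k$.

Draw $\theta'$ from $\mu_k$, independently of the true $\theta$ and the later observations given $X_1,\dots,X_k$. Applying the last bound to each coordinate, with both signs, shows that
$$|\theta-\theta'|^2\le Cd\ell^6/(a+k)$$
except with probability $N^Ce^{-2\ell^2}$. On this event $(k'-k)|\theta-\theta'|^2\le\ell^{-3}$.

Let $\varrho=d\mu_{k'}/d\mu_k$ and $M=e^{\ell^2/2}$. By Lemma 4, $\varrho(\theta')\ge\varrho(\theta)/e$ except with probability $N^Ce^{-2\ell^2}$. Also
$$P(\varrho(\theta)<e/M)=E\mu_{k'}(\varrho<e/M)\le e/M.$$
Therefore $E\mu_k(\varrho<1/M)\le C/M$. Conditioning on $\{\varrho\ge1/M\}$ shows that $\mu_k$ is within expected total variation $C/M$ of a law $\nu\le2M\mu_{k'}$. By (3.3), with $s=\lceil T\ell^3\rceil$,
$$E\|\mu_kP_{k'}^s-\mu_{k'}\|_{TV}\le Ce^{-\ell^2/2}.$$
These errors add over the stages, and their sum is at most $e^{-\ell^2/3}$. ∎

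**Proof of Theorem 4.** Let $Y=\theta+a^{-1/2}\xi$ and $|f|\le1$. Given $Y$, the prior is $a$-log-concave. Restricting it to the ball of diameter $\ell^{-20}$ centered at $Y$ changes the joint law by at most $\tau$, and the restricted prior satisfies R.1. Apply (3.10) given $Y$, undo the restriction, and average over $Y$ given the data. This yields
$$\Phi_a(\mu_n,f)\le C(1+t_i/n)\,\Phi_{a+t_i}(\mu_n,f)+\Delta,\qquad E\Delta\le N^Ce^{-3\ell^2}.\tag{A.2}$$

Next let $\mu'$ be $\mu_n$ conditioned on the ball $B$ of radius $d^{-1/2}\ell^{-23}$ about $\hat\theta$. For two points of $B$, the $\chi^2$-divergence between the corresponding laws of $Y$ is at most $e^{4/\ell^2}-1\le1/2$. By the Cauchy–Schwarz inequality and convexity of $\chi^2$, under $\mu'$ we have $\operatorname{Var}(E[f\mid Y])\le\frac12\operatorname{Var}f$. Hence $\operatorname{Var}_{\mu'}f\le2\Phi_a(\mu',f)$, and so
$$\operatorname{Var}_{\mu_n}f\le2\Phi_a(\mu_n,f)+12\mu_n(B^c),\qquad E\mu_n(B^c)\le\delta.$$
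Combined with (A.2), this replaces (3.10). The proof of Lemma 1 and the argument of Section 3.2.5 do not use the diameter of $\Theta$, and they complete the proof. ∎

**Proof of Proposition 1.** Let $n=a=\lceil d\ell^{44}\rceil$, with the prior of Comment 2.1. Fix a smooth $g:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Put $s^2=1+\ell^{-13}d^{-1/2}g$, and let
$$X_i\sim N(F(\theta),I_d),\qquad F(\theta)=\big(\theta_1,\ s(\sqrt n\,\theta_1)\,\theta_{-1}\big),$$
where $\theta_{-1}$ denotes the last $d-1$ coordinates. On $\Theta$ we have $\|\nabla F-I\|\le C\ell^{-11}$, so E.1 and E.2 hold.

Under $P_0$, the statistic $Z=\sqrt n\,\bar X$ is standard normal. With probability at least $1/2$, we have $|Z_1|\le1$ and $|Z|^2\le1.1d$. We work on this event.

Put $u=\sqrt n\,\theta$. For the unrestricted Gaussian prior, the posterior density of $u_1$ is proportional to
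$$e^{-(u_1-Z_1/2)^2}\cdot V^{-(d-1)/2}e^{-|Z_{-1}|^2/(2V)},\qquad V=1+s(u_1)^2.$$
Near $V=2$, the logarithm of the second factor has derivative at most $-d/10$ in $V$. Thus the slab $\{|u_1|\le1\}$ has mass at most $C\exp(-\sqrt d/(10\ell^{13}))$, while each of the sets $\{2\le\pm u_1\le3\}$ has mass at least $c$.

Given $u_1$, the vector $u_{-1}$ is normal, with mean of norm at most $|Z|$ and covariance at most $I$. Restriction to $\Theta$, which contains $\{|u|\le\sqrt d\,\ell^2/2\}$, therefore changes these bounds only by constant factors.

Let $f$ be $u_1$ clipped to $[-1,1]$. Its variance is at least $c$. Its gradient has norm $\sqrt n$ on the slab and vanishes elsewhere. A step of the walk changes $f$ only if it starts in the slab, ends in it, or jumps across it. A jump across has probability at most $2e^{-d}$. The claimed bounds follow. ∎
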